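# The query can dodge the noise: sharp margin thresholds for cross-attention on token-separable data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a margin cross-attention needs to separate $n$ samples, each made of one informative token and $T-1$ Gaussian noise tokens in $\mathbb R^d$. Dukler et al. proved that a margin $c$ with $dc^2\ge 32\log(2nT/\delta)$ suffices with probability $1-\delta$, under a restriction on the bias. We show that for $n\gtrsim d\log T$ the threshold is
$$dc^2=2\log(nT/d)+O(\log\log(nT/d)),$$
with no restriction on the bias. The factor $d$ inside the logarithm comes from tilting the query away from the separating direction of the tokens. The matching negative result covers every single-head classifier, including those fitted to the data with unbounded weights. With $H$ heads and an output gap that may be exponentially small, the leading term becomes $2\log(nT/(Hd))$. For linear classifiers it is $2(T-1)\log(n/d)$ after pooling and $2(T-1)\log(n/(dT))$ after concatenation.

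## 1 Introduction

A frozen network presents each input as a collection of tokens, most of which may be irrelevant to a downstream task. An adapter has to find the relevant token without knowing its position. Dukler et al. [1] use one cross-attention layer for this purpose and support the choice with a theorem on *token-separable* data. In that model, one token per sample is linearly separable with margin $c$ and bias $b_0$, and the others are $N(0,I/d)$ noise.

Their Theorem D.1 states that a single head separates the $n$ samples with probability at least $1-\delta$ if
$$dc^2\ge 32\log(2nT/\delta)\qquad\text{and}\qquad c\ge 2|b_0|. \tag{1}$$
It also gives a Gaussian-tail lower bound on the failure probability of any *fixed* pooled linear classifier. It does not say when attention fails, or whether a linear classifier chosen after seeing the data can succeed.

The proof of (1) points the query along the separating direction $w$ and asks the informative tokens to outscore all the noise. With optimal constants, this argument reaches $2\log(nT)$, because the largest noise score is about $\sqrt{2\log(nT)/d}$. The true threshold is lower. The query has $d-1$ further degrees of freedom, and a small tilt can suppress nearly $d$ offending tokens while preserving every informative one. We prove that no single head does essentially better.

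We make three contributions.

- **One head.** We prove matching positive and negative results at $dc^2=2\log(nT/d)$. They locate the critical value of $c\sqrt d$ up to an additive $o(1)$ as $nT/d\to\infty$ (Theorem 1).
- **Several heads.** We show that $H$ heads move the threshold to $2\log(nT/(Hd))$ (Theorem 2).
- **Linear models.** We find the thresholds for pooling and concatenation, with negative results that exclude all linear classifiers at once (Theorem 3).

Sec. 2 discusses earlier work, Sec. 3 sets up the model, and Sec. 4 states the theorems. Sec. 5 compares the thresholds and Sec. 6 describes what remains open. The proofs are in Appendix A.

## 2 Related works

**Attention with few informative tokens.** Advantages of attention over linear baselines have been proved for prompt-tuning [2] and for single-location regression [3, 4]. Magen et al. [5] study how a head fits noisy labels in high dimension. The closest work after [1] is by Barnfield, Cui and Lu [6]. In a related sparse-token model, they show that oracle attention has vanishing test error when the signal strength exceeds $(1+\varepsilon)\sqrt{2\log T}$, while pooled and concatenated linear models need order $\sqrt T$. They also study capacity at fixed $T$, for a query obtained from two gradient steps on separate data. Our thresholds optimize over the query as well, allow $T$ to grow, and include a converse for attention itself.

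**Separability and the negative perceptron.** The linear separability threshold of a two-Gaussian mixture is known in the proportional limit [7, 8]. In that limit it covers pooled classifiers when each class has a single informative vector. Montanari, Zhong and Zhou [9] show that a unit vector can keep $N$ standard Gaussian scores below roughly $\sqrt{2\log(N/d)}$, for large fixed $N/d$. This is the effect behind our factor $d$. Lemma A.1 is a non-asymptotic version that also respects arbitrary prescribed tokens. Its use of Šidák's inequality and of projection onto a convex body comes from discrepancy theory [10, 11], and its net argument is the one in Milman's proof of Dvoretzky's theorem.

**Memorization with several heads.** Mahdavi, Liao and Thrampoulidis [12] prove memorization bounds when the query varies with the sample. Here all samples share the queries. Our pairs of nearly equal heads adapt Baum's pairs of nearly equal threshold units [13]. Su and Liu [14] study attention through Minkowski sums over heads, whereas we use mixed volumes over samples.

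**Capacity bounds.** Logarithmic dependence on $T$ is known for norm-bounded attention [15] and for multiple-instance learning [16]. To handle unbounded softmax weights, we combine sign-pattern counting [17] with a rational approximation due to Cody, Meinardus and Varga [18].

## 3 Method

Throughout, $d,T\ge2$ and $0<c\le1$. The letter $C$ denotes a sufficiently large absolute constant, which may change between occurrences. We write $\bar\Phi$ for the standard Gaussian tail and set
$$\mu=c\sqrt d,\qquad \Lambda=\log(nT/d).$$

**Definition 1 (Token-separable design, after [1]).** A *design with margin $c$* consists of labels $y_i\in\{\pm1\}$, positions $j_i\in[T]$ and tokens $s_i\in\mathbb R^d$ with $\|s_i\|\le1$, for $i\in[n]$, such that
$$y_i(\langle w,s_i\rangle+b_0)\ge c\quad\text{for all }i$$
for some unit vector $w$ and some $b_0\in\mathbb R$. The sample $\mathbf x_i=(x_i^1,\dots,x_i^T)$ has $x_i^{j_i}=s_i$. All other tokens are drawn independently from $N(0,I/d)$ after the design is fixed. We call a design *centered* if $b_0=0$ and all $\|s_i\|=1$.

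**Cross-attention classifiers.** An $H$-head classifier is
$$F(\mathbf x)=b+\sum_{h=1}^H\langle u_h,\operatorname{Att}(q_h,\mathbf x)\rangle,\qquad \operatorname{Att}(q,\mathbf x)=\frac{\sum_j e^{\langle q,x^j\rangle}x^j}{\sum_j e^{\langle q,x^j\rangle}},$$
with $q_h,u_h\in\mathbb R^d$ and $b\in\mathbb R$. The key, query and value matrices are absorbed into $q_h$ and $u_h$, as in [1, Appendix D]. The case $H=1$ is exactly the class in their theorem.

We say that $F$ *separates* the data if $y_iF(\mathbf x_i)>0$ for all $i$. It separates *with gap $\gamma$* if
$$y_iF(\mathbf x_i)>\frac{\gamma}{\sqrt d}\sum_h\|u_h\|\quad\text{for all }i.$$

**Linear classifiers.** A *concatenated* classifier is $F(\mathbf x)=b+\sum_j\langle u_j,x^j\rangle$. It is *pooled* if all the $u_j$ are equal.

## 4 Results

**Theorem 1 (One head).** *Let $\mu\ge2$.*

*(a) For every design with margin $c$, some single-head classifier separates the data with probability at least*
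$$1-\min\{1,C\mu/d\}\;nT\,e^{-\mu^2/2}.$$
*In particular, this probability is at least $1-\delta$ if*
$$dc^2\ge2\Lambda_\delta+\log\Lambda_\delta+C,\qquad \Lambda_\delta=\max\Big\{2,\log\frac{nT}{d\delta}\Big\}.$$

*(b) Suppose that $n\ge Cd\log T$, $c^2\le1/2$ and*
$$dc^2\le2\Lambda-3\log\Lambda-C.$$
*Then there is a centered design with margin $c$ for which, with probability at least $1-e^{-d}$, no single-head classifier separates the data.*

Part (a) implies the positive half of [1, Theorem D.1]. The designs in part (b) satisfy that theorem's normalization and bias assumptions.

**Theorem 2 (Several heads).** *Let $\mu\ge2$ and $\Lambda_H=\log\frac{nT}{Hd}$.*

*(a) Let $H\ge3$ and $0<\delta<1$. For every design with margin $c$, some $H$-head classifier separates the data with gap $(\delta/(nTdH))^{12}$, with probability at least $1-\delta-Ce^{\Lambda_H-\mu^2/2}$.*

*(b) Let $H\ge1$, $n\ge d$, $0<\gamma\le1/e$ and $\Gamma=\Lambda+\log\log(1/\gamma)$. Suppose that $n\ge CHd\,\Gamma$, $c^2\le1/(2H)$ and*
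$$dc^2\le2\Lambda_H-3\log\Gamma-C.$$
*Then there is a centered design with margin $c$ for which, with probability at least $1-e^{-Hd}$, no $H$-head classifier separates the data with gap $\gamma$.*

**Theorem 3 (Linear models).** *Let $D=d$ for the pooled class and $D=dT$ for the concatenated class. Put $\nu=\mu/\sqrt{T-1}$ and $\lambda=\log(n/D)$.*

*(a) If $\nu\ge2$, then for every design with margin $c$, some member of the class separates the data with probability at least $1-C\nu e^{\lambda-\nu^2/2}$.*

*(b) If $\lambda\ge2$ and $\nu^2\le2\lambda-5\log\lambda-C$, there is a centered design with margin $c$ for which, with probability at least $1-e^{-D}$, no member of the class separates the data.*

## 5 Analysis

**Thresholds.** For a class of classifiers, let $c_*$ be the infimum of the margins at which every design is separable with probability at least $1/2$. The theorems give the following values once $\Lambda$, $\Lambda_H$ or $\lambda$, respectively, is large enough.

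| Class | $dc_*^2$ | Range |
|---|---|---|
| One head | $2\log\frac{nT}{d}+O(\log\Lambda)$ | $n\ge Cd\log T$, $\ \Lambda\le d/4$ |
| $H\ge3$ heads, gap $\gamma$ | $2\log\frac{nT}{Hd}+O(\log\log(nT))$ | $n\ge CHd\log(nT)$, $\ H\Lambda_H\le d/4$ |
| Pooled | $(T-1)\big(2\log\frac nd+O(\log\lambda)\big)$ | $T\lambda\le d/4$ |
| Concatenated | $(T-1)\big(2\log\frac n{dT}+O(\log\lambda)\big)$ | $T\lambda\le d/4$ |

The second row holds for every gap with $e^{-nT}\le\gamma\le(4nTdH)^{-12}$. Taking square roots in the first row gives
$$c_*\sqrt d=\sqrt{2\Lambda}+O\big(\Lambda^{-1/2}\log\Lambda\big).$$

**Comparable length and dimension.** In vision transformers, $T$ and $d$ are of similar size. Take $T=d$ and $n=d^2$. To leading order, condition (1) asks for $dc^2\ge96\log d$, and optimizing its constant gives $6\log d$. The threshold is $4\log d$. For large $d$, Theorem 3(b) shows that even $c=1$ does not guarantee a pooled linear separator.

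## 6 Discussion

A fitted query gains a factor of about $d$ in the number of noise tokens that attention can tolerate, and $H$ queries gain about $Hd$. Our negative results show that these gains are optimal up to logarithmic factors.

As in [1], the theorems concern the existence of a separator and make no claim about gradient training. The negative results are worst-case over designs. We leave three questions open: the coefficient of $\log\Lambda$ in Theorem 1, which we place between $-3$ and $1$; the converse for $n<Cd\log T$; and whether the gap can be removed from Theorem 2(b) when $H>1$.

# Appendix

## A Theoretical Analysis

We multiply all tokens and $b_0$ by $\sqrt d$. The noise is then standard Gaussian, $\|s_i\|\le\sqrt d$, and the margin is $\mu$. The gap condition becomes $y_iF(\mathbf x_i)>\gamma\sum_h\|u_h\|$.

We use five standard facts.

- **(F1) Gaussian concentration.** If $f$ is $L$-Lipschitz and $G$ is standard Gaussian, then $\operatorname{Var}f(G)\le L^2$, and each one-sided deviation of $f(G)$ from its mean by at least $t$ has probability at most $e^{-t^2/(2L^2)}$.
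- **(F2) Šidák's inequality [19].** The Gaussian measure of a finite intersection of origin-symmetric slabs is at least the product of their measures.
- **(F3) Warren's bound, in the form of [17].** If $N\ge P$, then $N$ polynomials of degree at most $k\ge1$ in $P$ variables have at most $(8ekN/P)^P$ sign patterns in $\{-,0,+\}^N$.
- **(F4) The $\varepsilon$-net bound [20].** Suppose a family of sets, each of probability at least $\varepsilon\ge8/n$, has at most $\mathcal N$ traces on any $2n$ points. Then $n$ independent samples miss some member with probability at most $2\mathcal N2^{-n\varepsilon/2}$.
- **(F5) Mixed volumes [21, Sec. 5.1].** A mixed volume is positive if and only if its arguments contain segments, one each, with linearly independent directions. For polytopes in $\mathbb R^d$,
$$V(Q_0,Q_1,\dots,Q_{d-1})=\frac1d\sum_p\Big(\max_{x\in Q_0}\langle p,x\rangle\Big)V_{d-1}(Q_1^p,\dots,Q_{d-1}^p).$$
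Here the sum is over finitely many unit normals $p$, the face $Q^p$ is the set of maximizers of $\langle p,\cdot\rangle$ on $Q$, and $V_{d-1}$ is the mixed volume in $p^\perp$.

### A.1 Tilting the query

**Lemma A.1.** *Let $2\le\nu\le\sqrt{2D}$ and $n\le N$. Fix $a_1,\dots,a_n\in\mathbb R^D$ of norm at most $3\sqrt D$. For $k\in[N]$, let $z_k\sim N(0,1)$ and $g_k\sim N(0,\Pi_k)$, all independent, where $\Pi_k$ is an orthogonal projection of rank at least $D/2$. With probability at least $1-C\nu(N/D)e^{-\nu^2/2}$, some $v\in\mathbb R^D$ satisfies*
$$|\langle v,a_i\rangle|\le1/\nu\quad\text{for all }i,\qquad z_k+\langle v,g_k\rangle\le\nu-2/\nu\quad\text{for all }k.$$

*Proof.* Put $m=Ne^{-\nu^2/2}/\nu$, so that the permitted failure probability is $C\nu^2m/D$. Define
$$t=\nu-3/\nu\ge\nu/4,\qquad \omega_k=(z_k-t)_+,\qquad B=\{k:\omega_k>0\}.$$
For $x\ge0$, the Gaussian density at $t+x$ is at most $Ce^{-\nu^2/2}e^{-tx}$. Hence
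$$\mathbb E|B|\le Cm,\qquad \mathbb E\|\omega\|^2\le Cm/\nu^2.$$

Fix $\varepsilon=10^{-4}$. If $B$ is empty, then $v=0$ works. Since $\mathbb P(B\ne\emptyset)\le Cm$, this proves the lemma when $\varepsilon D<1$. The lemma is vacuous when $\nu^2m>\varepsilon D$. We therefore assume $\varepsilon D\ge\max\{1,\nu^2m\}$.

Outside an event of probability $C\nu^2m/D$,
$$|B|\le\varepsilon D,\qquad\|\omega\|\le\varepsilon\sqrt D/\nu^2,\qquad\|g_k\|\le3\sqrt D\quad(k\notin B). \tag{2}$$
The first two bounds follow from Markov's inequality. By (F1), the third fails with probability at most $Ne^{-2D}\le\nu m/D$. Condition on all the $z_k$ and on the $g_k$ with $k\notin B$, assuming (2) and $B\neq\emptyset$. The remaining $g_k$ keep their original joint law.

*The set of permitted tilts is large.* Let $\mathcal K_0$ be the intersection of the slabs $|\langle x,a\rangle|\le3\nu\sqrt D$, where $a$ ranges over the $a_i$ and the $g_k$ with $k\notin B$. Let $\mathcal K=\mathcal K_0\cap\{\|x\|\le\sqrt D\}$. For a standard Gaussian $G\in\mathbb R^D$, (F2) gives
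$$\mathbb P(G\in\mathcal K_0)\ge(1-2\bar\Phi(\nu))^{2N}\ge e^{-4m}\ge e^{-\varepsilon D}.$$
By (F1), $\operatorname{dist}(G,\mathcal K_0)$ therefore has mean at most $\sqrt{2\varepsilon D}$ and variance at most $1$. The point of $\mathcal K_0$ nearest to $G$ has norm at most $\|G\|$. Shrinking it into $\mathcal K$ moves it by at most $(\|G\|-\sqrt D)_+$, whose $L^2$ norm is at most $1$. Thus
$$\big(\mathbb E\operatorname{dist}(G,\mathcal K)^2\big)^{1/2}\le\sqrt{2\varepsilon D}+2\le0.04\sqrt D.$$

*Its image contains a ball.* The function $\psi(y)=\max_{x\in\mathcal K}\langle x,y\rangle$ is a $\sqrt D$-Lipschitz norm. For a unit vector $\ell\in\mathbb R^B$, put $Y_\ell=\sum_{k\in B}\ell_kg_k$. This vector has the law of $\Sigma^{1/2}G$, where $\Sigma=\sum_k\ell_k^2\Pi_k$. We have $0\preceq\Sigma\preceq I$ and $\operatorname{tr}\Sigma^{1/2}\ge\operatorname{tr}\Sigma\ge D/2$. Testing $\psi$ with the point of $\mathcal K$ nearest to $G$ gives
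$$D\ge\mathbb E\psi(Y_\ell)\ge\operatorname{tr}\Sigma^{1/2}-\mathbb E\big[\|G\|\operatorname{dist}(G,\mathcal K)\big]\ge0.4D.$$
By (F1), $0.3D\le\psi(Y_\ell)\le1.1D$ except with probability $2e^{-D/200}$.

Take a $0.1$-net of the unit sphere of $\mathbb R^B$ with at most $21^{\varepsilon D}$ points. These bounds hold on the whole net except with probability $2e^{-D/300}$. By the triangle inequality, the maximum of $\psi(Y_\ell)$ on the sphere is then at most $1.1D/0.9$, and its minimum is at least $0.3D-0.11D/0.9>D/6$.

The map $\ell\mapsto\psi(Y_\ell)$ is the support function of the compact convex set $\{(\langle x,g_k\rangle)_{k\in B}:x\in\mathcal K\}$. This set therefore contains the ball of radius $D/6$ about the origin.

*Choice of $v$.* By (2), $3\nu^2\sqrt D\|\omega\|\le D/6$. So some $x\in\mathcal K$ has $\langle x,g_k\rangle=-3\nu^2\sqrt D\,\omega_k$ for all $k\in B$. Set $v=x/(3\nu^2\sqrt D)$. For $k\in B$ we get $z_k+\langle v,g_k\rangle=t$. The inner products of $v$ with the $a_i$ and with the other $g_k$ have absolute value at most $1/\nu$, which gives the remaining inequalities.

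The net argument adds at most $2e^{-D/300}\,\mathbb P(B\ne\emptyset)\le Cm/D$ to the failure probability. ∎

### A.2 Positive result for one head

*Proof of Theorem 1(a).* Negating the labels, $w$, $b_0$ and the final classifier if necessary, we may assume $b_0\le0$. Put $\kappa=\mu-b_0\ge\mu$. Then $\langle w,s_i\rangle\ge\kappa$ in positive samples and $\langle w,s_i\rangle\le\kappa-2\mu$ in negative samples.

Write each noise token as $z_kw+g_k$ with $g_k\in w^\perp$, and let $a_i$ be the projection of $s_i$ onto $w^\perp$. Apply Lemma A.1 in $w^\perp$ with $D=d-1$, $N=n(T-1)$ and $\nu=\mu$, and set $q=w+v$. The largest score $\max_j\langle q,x_i^j\rangle$ is at least $\kappa-1/\mu$ in positive samples and at most $\kappa-2/\mu$ in negative samples.

The softmax weights have entropy at most $\log T$, so for $\beta>0$,
$$\max_j\langle q,x^j\rangle-\frac{\log T}{\beta}\le\langle q,\operatorname{Att}(\beta q,\mathbf x)\rangle\le\max_j\langle q,x^j\rangle. \tag{3}$$
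It follows that
$$F(\mathbf x)=\langle q,\operatorname{Att}(4\mu(\log T)q,\mathbf x)\rangle-\kappa+\frac3{2\mu} \tag{4}$$
has $y_iF(\mathbf x_i)\ge1/(4\mu)$ for every $i$. The failure probability is at most $C\mu(nT/d)e^{-\mu^2/2}$.

Alternatively, all $z_k<\mu$ except with probability $nTe^{-\mu^2/2}$. In that case (3) gives a separator with $q=w$ and large $\beta$. This proves the first claim. The second follows by substitution, since $\mu e^{-\mu^2/2}$ decreases for $\mu\ge1$. ∎

### A.3 Positive result for several heads

**Observation A.2 (Simultaneous ties).** *Take at most $d-1$ samples whose differences $x_i^1-x_i^2$ are linearly independent. There is a unit vector $p$ such that, in each of these samples, at least two tokens attain $\max_j\langle p,x_i^j\rangle$.*

*Proof.* Let $Q_i$ be the convex hull of the tokens of sample $i$. Add segments in complementary directions to obtain $d-1$ polytopes, and let $Q_0$ be a cube. By (F5), $V(Q_0,\dots,Q_{d-1})>0$, so $V_{d-1}(Q_1^p,\dots,Q_{d-1}^p)>0$ for some $p$. None of the faces $Q_i^p$ is then a single point. ∎

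*Proof of Theorem 2(a).* Keep the conventions of A.2, and let $F_0$ be the classifier (4) with $q=w$. Call a negative sample *exceptional* if one of its noise tokens has $\langle w,x\rangle>\mu-2/\mu$. Then $F_0\ge1/\mu$ on positive samples, and $F_0\le-1/(2\mu)$ on negative samples that are not exceptional.

Let $r=\lfloor(H-1)/2\rfloor\ge H/4$. The expected number of exceptional samples is at most $CnTe^{-\mu^2/2}$. By Markov's inequality there are at most $r(d-1)$ of them, except with probability $Ce^{\Lambda_H-\mu^2/2}$. Split them into at most $r$ groups of size at most $d-1$.

The vectors $x_i^1-x_i^2$ are independent and have densities, so almost surely Observation A.2 applies to every group. Choose a tie direction $p_h$ for group $h$ by a fixed rule that uses only the negative samples. The positive samples are independent of these directions. Almost surely, each positive sample therefore has a unique top $p_h$-score for every $h$.

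Put $S=nTdH/\delta$. Since $d\ge\mu^2\ge4$, we have $S\ge12T$. Each difference $\langle w,x_i^j-x_i^{j'}\rangle$ with $j\ne j'$ is Gaussian with variance at least $1$. Thus, except with probability $nT/S^2+nT^2/S^3\le\delta$,
$$|\langle w,x_i^j\rangle|\le S,\qquad|\langle w,x_i^j-x_i^{j'}\rangle|\ge S^{-3}\qquad\text{for all }i\text{ and }j\ne j'. \tag{5}$$

For each group, use two heads to form
$$\Delta_h(\mathbf x)=\big\langle w,\operatorname{Att}(\beta p_h+w/S,\mathbf x)-\operatorname{Att}(\beta p_h,\mathbf x)\big\rangle.$$
Let $\pi_j(t)$ be the softmax weights for the query $\beta p_h+tw$. Differentiating in $t$ gives
$$\Delta_h(\mathbf x)=\int_0^{1/S}\sum_{j<j'}\pi_j(t)\pi_{j'}(t)\,\langle w,x^j-x^{j'}\rangle^2\,dt\ \ge0.$$
For a sample in group $h$, (5) shows that both tied tokens have weight at least $e^{-2}/T\ge1/S$ throughout the integral. Hence $\Delta_h\ge S^{-9}$ on that group, for every $\beta\ge0$. On positive samples, $\Delta_h\to0$ as $\beta\to\infty$.

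Set $F=F_0-S^{11}\sum_h\Delta_h$, which uses at most $H$ heads. There are three cases.

- On exceptional samples, $F\le S-S^2\le-1$.
- On the other negative samples, $F\le F_0\le-1/(2\mu)$.
- On positive samples, $F\ge1/(2\mu)$ once $\beta$ is large enough.

The readout norms sum to at most $HS^{11}$, and $2\mu H<S$. So $F$ separates with gap $S^{-12}$. ∎

### A.4 Negative result for cross-attention

Assume $\mu\ge2$ and $H\mu^2\le d/2$. Fix a unit vector $w$, and draw the following independently:

- a uniform label $y$ and a uniform position;
- a uniform unit vector $\xi\in w^\perp$;
- a standard Gaussian $\zeta$ conditioned to lie in $[\mu,\mu+1/\mu]$.

Place the informative token
$$s=y\zeta w+\sqrt{d-\zeta^2}\,\xi \tag{6}$$
at the chosen position, and fill the other positions with noise. Taking $n$ independent copies gives a random centered design with margin $\mu$, independent of the noise. Any bound on the probability of separation under this distribution holds, by averaging, for some fixed design.

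We first bound the error of a fixed classifier, and then pass to all classifiers at once.

**Lemma A.3.** *Let $V\ni w$ be a subspace of dimension $2H+1$. Given $y=\pm1$, the projection of $s$ onto $V$ has a density $f_\pm\le K$ with respect to standard Gaussian measure on $V$. Here $K=C_0\mu e^{\mu^2/2}$ for an absolute constant $C_0$.*

*Proof.* Put $k=2H\le d/4$. Since $d\ge8$, we have $d-1-k\ge d/2\ge4$. The projection onto $k$ coordinates of a uniform point on the sphere of radius $r$ in $\mathbb R^{d-1}$ has Lebesgue density
$$\rho_r(x)=c_{d,k}\,r^{-k}\big(1-\|x\|^2/r^2\big)_+^{(d-k-3)/2}.$$
This is also the law of $k$ coordinates of a standard Gaussian vector conditioned to have norm $r$. Its ratio to the Gaussian density is therefore
$$\chi_{d-1-k}(r^2-\|x\|^2)\big/\chi_{d-1}(r^2),$$
where $\chi_m$ is the chi-squared density with $m$ degrees of freedom. By Stirling's formula, $\sup\chi_{d-1-k}\le C/\sqrt d$ and $\chi_{d-1}(d)\ge1/(C\sqrt d)$. So the ratio is at most $C$ when $r^2=d$.

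For $r^2=d-\zeta^2$, the formula for $\rho_r$ gives $\rho_r\le(1-\zeta^2/d)^{-H}\rho_{\sqrt d}$. Since $\zeta\le5\mu/4$, we have $H\zeta^2/d\le25/32$, and Bernoulli's inequality bounds the prefactor by $5$. Finally, the coordinate $y\zeta$ has density at most $C\mu e^{\mu^2/2}$ with respect to $N(0,1)$. ∎

**Lemma A.4.** *Every fixed $H$-head classifier satisfies*
$$\mathbb P(yF(\mathbf x)\le0)\ge\varepsilon_0:=\tfrac1{16}\min\{1,T/K\}.$$

*Proof.* Choose $V$ as in Lemma A.3 to contain all the $q_h$ and $u_h$. Then $F$ depends only on the projections of the tokens onto $V$. Let $\mathbb E_0$ denote expectation over $T$ independent standard Gaussians in $V$. Relative to that law, the two classes have densities
$$R_\pm=\frac1T\sum_jf_\pm(x^j)\le K. \tag{7}$$
The error of $F$ is at least $\frac12\mathbb E_0\min\{R_+,R_-\}$.

A sample containing one informative token of *each* class has density
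$$W=\frac1{T(T-1)}\sum_{j\ne j'}f_+(x^j)f_-(x^{j'})\le2R_+R_-.$$
The supports of $f_+$ and $f_-$ are disjoint, so $f_++f_-\le K$ at the two informative tokens of such a sample. At each other token, $f_++f_-$ has mean $2$. Hence $\mathbb E_0[W(R_++R_-)]\le2+2K/T$. With the convention $0/0=0$, Jensen's inequality under $W$ gives
$$\frac12\mathbb E_0\min\{R_+,R_-\}\ge\frac14\mathbb E_0\frac{W}{R_++R_-}\ge\frac1{8(1+K/T)}\ge\varepsilon_0.\qquad∎$$

**A rational substitute for softmax.** For an integer $M\ge1$, let $E_M(t)=\sum_{r=0}^Mt^r/r!$. The inequality from [18] that we need is
$$0\le\frac1{E_M(t)}-e^{-t}\le2^{-M}\qquad(t\ge0). \tag{8}$$
To verify it, note that for $k>M$ the coefficient of $t^k$ in $e^tE_M(t)$ is $\frac1{k!}\sum_{r\le M}\binom kr\ge2^M/k!$. Thus $e^tE_M\ge2^M(e^t-E_M)$.

Let $\theta\in\mathbb R^P$, with $P=2Hd+1$, collect the parameters of $F$. Put $t_{hj}=\max_{j'}\langle q_h,x^{j'}\rangle-\langle q_h,x^j\rangle$. Define $\tilde F_\theta$ by replacing each unnormalized weight $e^{-t_{hj}}$ with $1/E_M(t_{hj})$.

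Both normalizing sums are at least $1$. By (8), the normalized weights of each head change by at most $2T2^{-M}$ in $\ell_1$. So for any $R>0$,
$$|F_\theta-\tilde F_\theta|\le2HTR\,2^{-M}\quad\text{on}\quad\Omega_\theta=\{\mathbf x:|\langle u_h,x^j\rangle|\le R\text{ for all }h,j\}. \tag{9}$$

**Lemma A.5.** *Let $n\ge2Hd$ and $\alpha=nT/d$. For fixed $R$, $M$ and $\tau$, the sets*
$$\mathcal E_\theta=\{(\mathbf x,y):\mathbf x\in\Omega_\theta,\ y\tilde F_\theta(\mathbf x)\le\tau\}$$
*have at most $(C\alpha^3M)^P$ traces on any $2n$ points.*

*Proof.* Consider the affine functions $\langle q_h,x_i^j-x_i^{j'}\rangle$ and $\langle u_h,x_i^j\rangle\pm R$ of $\theta$. There are at most $4nHT^2$ of them, so by (F3) they have at most $(16e\alpha T)^P$ sign patterns.

A pattern determines which points lie in $\Omega_\theta$ and fixes a top token for every head and point. Given the pattern, each $y_i\tilde F_\theta(\mathbf x_i)-\tau$ is a rational function of $\theta$ with positive denominator. Its numerator has degree at most $H(T-1)M+1\le HTM$. By (F3), these $2n$ numerators have at most $(8e\alpha M)^P$ sign patterns. Multiply the two counts and use $T\le\alpha$. ∎

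*Proof of Theorems 1(b) and 2(b).* For Theorem 1(b), set $H=1$ and $\Gamma=\Lambda$. In both cases $\Gamma\ge\log2$. Let $C_1$ be a large absolute constant.

If the constant $C$ in the hypotheses is large enough, then $n\ge16C_1Hd\,\Gamma$. In Theorem 1(b), this follows from $\Lambda=\log(n/d)+\log T$ and $n/d\ge C\log T$. The upper bound on $\mu^2$ also gives $\mu\le\sqrt{2\Gamma}$, and hence
$$K\le\sqrt2\,C_0e^{-C/2}\frac{nT}{Hd\,\Gamma}.$$
Together these bounds imply
$$n\varepsilon_0\ge C_1Hd\,\Gamma. \tag{10}$$
In particular $n\ge2Hd$, and each of $1/\varepsilon_0$, $K$ and $HT$ is at most $\alpha$.

A constant classifier separates only if all labels agree, which has probability $2^{1-n}$. Normalize all other classifiers so that $\sum_h\|u_h\|=1$. Take $R=2\alpha^2$. By (7) and Chebyshev's inequality,
$$\mathbb P(\mathbf x\notin\Omega_\theta)\le KHT/R^2\le\varepsilon_0/4.$$
For a value of $\eta$ chosen below, set $M=\lceil\log_2(4\alpha^3/\eta)\rceil$. By (9), $|F_\theta-\tilde F_\theta|\le\eta$ on $\Omega_\theta$.

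*Case 1: gap $\gamma>0$.* Take $\eta=\tau=\gamma/2$. If $F_\theta$ separates with gap $\gamma$, then no sample lies in $\mathcal E_\theta$. On the other hand, $\mathcal E_\theta$ contains $\{yF_\theta\le0\}\cap\Omega_\theta$. By Lemma A.4, it has probability at least $3\varepsilon_0/4$.

*Case 2: one head and no gap.* Take $\eta=1/(8\alpha^3)$ and $\tau=-\eta$. If $F_\theta$ separates, then again no sample lies in $\mathcal E_\theta$. Now $\mathcal E_\theta$ contains $\{yF_\theta\le-2\eta\}\cap\Omega_\theta$, so we must bound the probability that $F_\theta$ is near zero.

Let $\bar x$ be the mean token. A common translation of the tokens leaves the softmax weights unchanged, so
$$F_\theta(\mathbf x)=\langle u_1,\bar x\rangle+F_\theta(x^1-\bar x,\dots,x^T-\bar x).$$
For independent standard Gaussian tokens, the first term is $N(0,1/T)$ and is independent of the second. By (7), whatever the query,
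$$\mathbb P(|F_\theta|\le2\eta)\le2\eta K\sqrt T\le\varepsilon_0/4.$$
Lemma A.4 now gives $\mathbb P(\mathcal E_\theta)\ge\varepsilon_0/2$.

In both cases, separation forces the $n$ samples to miss a set $\mathcal E_\theta$ of probability at least $\varepsilon_0/2$. Also, $\log(C\alpha^3M)$ is at most an absolute multiple of $\Gamma$. By (F4), Lemma A.5 and (10), the probability of separation is at most
$$2^{1-n}+2(C\alpha^3M)^P\,2^{-n\varepsilon_0/4}\le e^{-Hd}$$
when $C_1$ is large enough. Averaging over the design completes the proof. ∎

### A.5 Positive result for the linear models

*Proof of Theorem 3(a).* Put $L=T-1$, so that $\mu=\nu\sqrt L$.

For pooling, write $-y_iL^{-1/2}\sum_{j\ne j_i}x_i^j=z_iw+g_i$ with $g_i\in w^\perp$. Let $a_i$ be the projection of $s_i$ onto $w^\perp$. Apply Lemma A.1 in dimension $d-1$ with $N=n$. The classifier $F=b_0+\sum_j\langle w+v,x^j\rangle$ satisfies
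$$y_iF(\mathbf x_i)\ge\mu-1/\nu-\sqrt L\,(\nu-2/\nu)>0.$$

For concatenation, keep the same $z_i$ and work in $(w^\perp)^T$, which has dimension $T(d-1)$. Let $g_i$ be $-y_i$ times the stacked projections of the noise tokens, with a zero block at $j_i$. Its covariance is a projection of rank $(T-1)(d-1)$, which is at least half the dimension. Let $a_i$ have the projection of $s_i$ in block $j_i$ and zeros elsewhere.

Lemma A.1 gives $v=(v_1,\dots,v_T)$. The classifier $F=b_0+\sum_j\langle w+\sqrt L\,v_j,x^j\rangle$ satisfies
$$y_iF(\mathbf x_i)\ge\sqrt L\,\big(\nu-|\langle v,a_i\rangle|-z_i-\langle v,g_i\rangle\big)>0.$$
In both applications the dimension is at least $D/2$, which gives the stated probability. ∎

### A.6 Negative result for the linear models

*Proof of Theorem 3(b).* Use the random design (6) with $\zeta=\mu$, which is defined for every $c\le1$. We bound the error of a fixed concatenated classifier; pooled classifiers are a special case. A constant classifier has error at least $1/2$. For any other classifier, normalize so that the numbers $r_j=\|u_j\|^2$ sum to $1$.

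Given that the informative token is at position $j$,
$$yF=yb+\mu\langle u_j,w\rangle+y\sqrt{d-\mu^2}\,\langle u_j,\xi\rangle+\sqrt{1-r_j}\,G,$$
where $G$ is standard Gaussian and independent of $(y,\xi)$. With probability at least $1/4$, the first and third terms are both nonpositive. If $r_j<1$, the conditional error is therefore at least $\frac14\bar\Phi\big(\mu\sqrt{r_j/(1-r_j)}\big)$.

Put $\sigma=1/(\nu^2+3)\le1/3$. By Markov's inequality, a fraction at least $\sigma/(1+\sigma)=1/(\nu^2+4)$ of the positions have $r_j\le(1+\sigma)/T$. At these positions,
$$\frac{\mu^2r_j}{1-r_j}\le\nu^2\,\frac{1+\sigma}{1-\sigma}\le\nu^2(1+3\sigma)\le\nu^2+3.$$
Every classifier thus has error at least
$$\varepsilon_1=\frac{\bar\Phi(\sqrt{\nu^2+3})}{4(\nu^2+4)}\ge\frac{e^{-\nu^2/2}}{C_2\lambda^{3/2}},$$
where $C_2$ is absolute and we used $\nu^2\le2\lambda$. The hypothesis on $\nu$ gives $n\varepsilon_1\ge e^{C/2}D\lambda/C_2$.

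The error sets are defined by linear inequalities in $D+1$ parameters. By (F3), they have at most $(16en/D)^{D+1}$ traces on $2n$ points. By (F4), the probability that some classifier separates is at most
$$2(16en/D)^{D+1}\,2^{-n\varepsilon_1/2}\le e^{-D}$$
when $C$ is large enough. Averaging over the design completes the proof. ∎
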